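# The Price of Delayed Information Sharing: Hardness without Control and with Almost Perfect Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the cost of solving a partially observable stochastic game (POSG) must grow with the delay $d$ after which the agents share their observations. For an uncontrolled state process, Liu and Zhang compute equilibria in time quasi-polynomial in the size $N$ of the game, times $N^{O(d)}$. We show that this last factor is necessary. Our games are zero-sum, with two actions per agent. Each agent sees the true state except with probability $N^{-\Omega(1)}$, in which case it sees a uniformly random state; the errors of the two agents are correlated. Approximating the value of such games is PSPACE-hard. Time $N^{o(d)}$ is impossible under the Exponential Time Hypothesis, already for polylogarithmic delays. Unconditionally, approximate equilibria can require $N^{\Omega(d)}$ memory states. Finally, we show that silent errors cause the hardness. If equally accurate sensors report their failures, zero-sum games are solvable in polynomial time for every delay and every correlation of the errors.

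## 1 Introduction

In vehicle fleets, power networks and markets, several decision-makers watch one environment through their own sensors, and learn only later what the others saw. POSGs are the standard model of such systems in multi-agent reinforcement learning, and they are intractable in general.

Liu and Zhang [1] showed that informative observations, together with information sharing, lead to quasi-polynomial algorithms. Their method compresses the *common* information and keeps the *private* information in full. For the models in which they allow a sharing delay of $d$ steps, it finds an $\epsilon$-equilibrium in time

$$(AO)^{C\left(\gamma^{-4}\log\frac{SH}{\epsilon}\;+\;d\right)}. \tag{1}$$

Here $S$, $A$ and $O$ count the states, joint actions and joint observations, $H$ is the horizon, and $\gamma$ measures how informative the observations are.

One may suspect that the term $d$ is an artifact, at least when the state process is uncontrolled [1, Example 5]. Actions then neither move the state nor are observed, so there is nothing to plan and no way to signal. A single agent would act optimally in polynomial time by running a filter. If each agent's own sensor is accurate, old readings also add almost nothing about the current state. This leads to the question:

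> *When every agent sees an uncontrolled state almost perfectly, can private information be compressed too, so that the delay stops mattering?*

The answer depends on how the sensors err. The two examples of informative sensors given in [1], the *noisy sensor* and the *failure mode*, turn out to behave in opposite ways.

**Contributions.** First, we prove that uncontrolled zero-sum games with almost perfect noisy sensors are PSPACE-hard (Theorem 1). Second, we prove that the linear dependence on $d$ in the exponent of (1) is optimal under the Exponential Time Hypothesis (Theorem 2). Third, we construct games in which an agent must store a constant fraction of the bits it has observed, whatever compression it uses (Theorem 3). Fourth, we remove $d$ from (1) for zero-sum games with failure-mode sensors (Theorem 4).

The lower bounds rest on one construction. A wrong reading can leave an inconsistency between two consecutive readings, and the agent cannot tell which of the two is wrong. We use this inconsistency as the head of a machine whose tape is the agent's observation history. Passing from one agent's history to a history that its opponent may hold moves the head by at most one cell. The equilibrium conditions then become local linear equations, which can verify a polynomial-space computation.

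### 1.1 Related Work

**Observability and information sharing.** The information structure studied here belongs to the common-information framework of [2]. Golowich, Moitra and Rohatgi [3] gave a quasi-polynomial algorithm and a conditional lower bound for observable POMDPs, where no delay arises. Liu and Zhang [1] proved PSPACE-hardness without sharing, by embedding a controlled POMDP and adding a dummy agent who sees the state. That reduction covers neither uncontrolled states nor agents whose own sensors are informative. Liu, You and Zhang [4] proved hardness for communicating teams with non-classical information structures or degenerate emissions. Our games have neither feature.

**Compressing private information.** Kao and Subramanian [5] bound the loss from compressing private histories in teams. Sang and Maheshwari [6] truncate private histories in games, under forgetting conditions that include one on each agent's belief about the others' information. Theorem 3 shows that accurate sensors and fast mixing of the state do not guarantee any small compression.

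**Higher-order beliefs.** That small uncertainty can propagate along a chain of beliefs goes back to Rubinstein [7]. For zero-sum games, Gensbittel, Pęski and Renault [8] showed that beliefs of high order can affect the value. They also showed that approximate knowledge of the state gives approximately the full-information value. Our results show that the small remaining difference, which accumulates over the horizon, is PSPACE-hard to compute.

**Refereed games.** The closest result in complexity theory is that of Feige and Kilian [9]: one-round games with a polynomial-time referee capture PSPACE. Our Lemma 1 recasts their idea as a linear system, using the arithmetization of Shamir and Shen [10, 11]. Their referee keeps secrets and computes with them. Ours is a Markov chain with polynomially many states, which forgets its past in two steps and which both players see almost perfectly. The new ingredient that bridges this gap is Proposition 1.

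**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_{a:b}=(x_a,\dots,x_b)$. The string $z[h\leftarrow\sigma]$ is $z$ with its $h$-th entry replaced by $\sigma$. Logarithms are to base 2.

## 2 Preliminaries

### 2.1 Uncontrolled POSGs with delayed sharing

A *game* has two agents, a horizon $H$, and a Markov chain $s_1,\dots,s_H$ on a set $\mathcal S$. The transitions may depend on the step but not on the actions. At step $h$, a joint observation $o_h=(o_{1,h},o_{2,h})$ is drawn from $\mathbb O_h(\cdot\mid s_h)$. Agent $i$ knows the common and private information

$$c_h=o_{1:h-d},\qquad p_{i,h}=o_{i,h-d+1:h},$$

and chooses an action $a_{i,h}$. Agent 1 receives $r_h(s_h,a_{1,h},a_{2,h})\in[0,1]$, and agent 2 receives one minus this amount. This is the zero-sum case of [1, Example 5], so it satisfies the assumptions of [1] on the evolution of information and on strategy-independent beliefs.

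The *size* of the game is $N=SAOH$. The game is *$\gamma$-observable* if $\|\mathbb O_h^\top(b-b')\|_1\ge\gamma\|b-b'\|_1$ for all $h$ and all distributions $b,b'$ on $\mathcal S$.

### 2.2 Solution concepts

Actions have no later effect, so the game is a sum of $H$ one-shot zero-sum games. Let $V^\star$ be its value for agent 1. A policy of agent 2 *concedes at most $v$* if no policy of agent 1 earns more than $v$ against it.

A joint policy, possibly using a shared random seed, is an *$\epsilon$-coarse correlated equilibrium* ($\epsilon$-CCE) if no agent gains more than $\epsilon$ by switching to a policy independent of the seed. Every $\epsilon$-Nash equilibrium and every $\epsilon$-correlated equilibrium is an $\epsilon$-CCE, so our lower bounds cover all three notions. An $\epsilon$-CCE $\pi$ satisfies

$$V(\pi)-\epsilon\;\le\;\min_{\pi_2'}V(\pi_1,\pi_2')\;\le\; V^\star\;\le\;\max_{\pi_1'}V(\pi_1',\pi_2)\;\le\; V(\pi)+\epsilon. \tag{2}$$

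Hence $|V(\pi)-V^\star|\le\epsilon$, and $\pi_2$ concedes at most $V^\star+2\epsilon$. An algorithm *computes* an equilibrium within a time bound if it outputs a policy that can also be executed within that bound.

The Exponential Time Hypothesis (ETH) [12] implies that 3SAT on $n$ variables has no $2^{o(n)}$-time algorithm. Its randomized version rules out bounded-error algorithms as well.

## 3 Two Sensor Models

**Example 1 (Noisy sensor).** The agent observes $s_h$ with probability $1-\delta$, and a uniformly random state otherwise.

**Example 2 (Failure mode).** The agent observes $s_h$ with probability $1-\delta$, and a special symbol $\emptyset$ otherwise.

Each example specifies one agent's marginal of $\mathbb O_h$. As in [1], the joint emission may correlate the two agents. Both channels multiply $\ell_1$ distances by exactly $1-\delta$, and marginalization cannot increase distances. So in both cases the game is $(1-\delta)$-observable, and (1) gives the same guarantee.

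## 4 Hardness with Noisy Sensors

**Definition 1.** A family of games is *nearly observed* if each agent has two actions, each agent has a noisy sensor with $\delta=N^{-\Omega(1)}$, and $s_{h+2}$ is independent of $s_{1:h}$ for every $h$.

For every fixed $\gamma<1$, all large members of such a family are $\gamma$-observable, even through the sensor of a single agent.

**Theorem 1.** *Fix $\alpha\in(0,1]$ and let $\epsilon=H^{1-\alpha}$. Approximating $V^\star$ within $\epsilon$ is PSPACE-hard for a nearly observed family of games, with $d$ part of the input. No quasi-polynomial-time algorithm computes an $\epsilon$-CCE of these games, unless all of PSPACE has randomized quasi-polynomial-time algorithms.*

The bound (1) is quasi-polynomial when the delay is polylogarithmic. The next result shows that its exponent has the right order in this regime.

**Theorem 2.** *Fix $\kappa>1$. There is a nearly observed family with $d=\Theta(\log^\kappa N)$ on which, under ETH, $V^\star$ cannot be approximated within $1$ in time $N^{o(d)}$. Under randomized ETH, a $1$-CCE cannot be computed in that time.*

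On this family, (1) is $N^{O(d)}$. A known model can be simulated, so both theorems also bound the running time of learning algorithms.

Our third result needs no complexity assumption. It concerns the private analogue of the recursive compression used in [1].

**Definition 2.** Agent 2 uses a *recursive compression* if it maintains summaries $\hat p_h=\phi_h(\hat p_{h-1},o_{2,h},\omega)$, starting from a fixed $\hat p_0$, and its action is a function of $(c_h,\hat p_h,\omega)$. Here $\omega$ contains all of its randomness, and the maps $\phi_h$ are arbitrary.

**Theorem 3.** *There is a nearly observed family that contains, for all integers $d\ge2$ and $\ell\ge\max\{2,\log d\}$, a game with $H=d$ and $N=2^{\Theta(\ell)}$ such that the following holds for some $\epsilon=N^{-O(1)}$. In every $\epsilon$-CCE, any recursive compression used by agent 2 takes at least $2^{(d-1)\ell/2}=N^{\Omega(d)}$ values at step $d-1$.*

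Storing the entire history takes at most $N^d$ values. Note that in these games, the observations $o_{1:d-2}$ are independent of the only state that affects a reward.

## 5 Planning with Failure-Mode Sensors

An observation of an agent *certifies* the state $s$ at step $h$ if it has probability zero under every other state. A failure-mode sensor produces a certificate with probability $1-\delta$. A noisy sensor never does.

**Theorem 4.** *Let $0<\delta<1$ and $0<\epsilon<H$. Suppose that at every step and in every state, each agent's observation certifies the state with probability at least $1-\delta$. Let*

$$L=\left\lceil \frac{\log(H/\epsilon)}{\log(1/\delta)}\right\rceil .$$

*For every delay $d$, including $d\ge H$, there is an $\epsilon$-Nash equilibrium that uses only observations from the last $L$ steps. It can be computed in time polynomial in the input length and $O^L$.*

With $\delta=N^{-\Omega(1)}$ and $\epsilon\ge N^{-O(1)}$, the window $L$ is constant. So at the accuracy for which noisy sensors are PSPACE-hard, failure-mode sensors admit a polynomial-time algorithm. For constant $\delta$, the algorithm is quasi-polynomial even with no sharing at all.

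## 6 Technical Details

### 6.1 Embedding local linear equations in sensor noise

**Definition 3.** A *tape system* has an alphabet $\Sigma$ with $|\Sigma|\ge3$, a length $m$, a set $Q$ of labels, and a set of rules. It has an unknown $x(j,q,z)$ for every head position $j\in\{0,\dots,m\}$, label $q\in Q$ and tape $z\in\Sigma^m$. Position $j$ lies between cells $j$ and $j+1$.

A rule $\rho$ consists of a cell $h_\rho\in[m]$, a constant $b_\rho$, and coefficients $w_\rho(j,q,\sigma)$ for $j\in\{h_\rho-1,h_\rho\}$, $q\in Q$ and $\sigma\in\Sigma$. Its *defect*, and the *residual* of the system, are

$$D_\rho(x;z)=\sum_{j,q,\sigma}w_\rho(j,q,\sigma)\,x(j,q,z[h_\rho\leftarrow\sigma])-b_\rho,\qquad \operatorname{res}(x)=\sum_\rho\mathbb E_z|D_\rho(x;z)|,$$

where $z$ is uniform. The system is *solvable* if some assignment has residual zero. Its *size* $M$ is the largest of $m$, $|\Sigma|$, $|Q|$ and the number of rules. We use two kinds of systems.

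- In a *standard* system, unknowns lie in $[0,1]$, coefficients in $\{0,\pm1\}$, and constants in $\{0,1\}$.
- In an *anchored* system, all three lie in $[-1,1]$, and $b_\rho=0$ unless $h_\rho=m$.

To *impose at cell $h$* an equation indexed by $z$ means to add one rule for each value of $z_h$. The mean absolute violation of the equation is then at most the contribution of these rules to the residual.

**Proposition 1.** *From a standard system of size $M$ and length $m$, one can construct in time $\operatorname{poly}(M)$ a nearly observed game with $H=d=m+1$ and $M\le N\le\operatorname{poly}(M)$, and a number $\epsilon_0=1/\operatorname{poly}(M)$, such that:*

*(a) if the system is solvable, then $V^\star\le d/2+\epsilon_0$;*

*(b) if a policy of agent 2 concedes at most $d/2+10\epsilon_0$, then $x=(1+g)/2$ has $\operatorname{res}(x)\le1/10$, where $g$ is read off from the policy by (5) below.*

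*Proof.* **Step 1: Moving all constants to the last cell.** We first build an anchored system with unknowns $g$. Add a label $\star$. Impose $g(m,\star,z)=1$ at cell $m$, and $g(h-1,\star,z)=g(h,\star,z)$ at each cell $h\ge2$.

Let $W=2M^2+2$ and $e_\rho=\sum_{j,q,\sigma}w_\rho(j,q,\sigma)-2b_\rho$, so that $|e_\rho|\le W$. Replace each original rule $\rho$ by

$$\frac1W\sum_{j,q,\sigma}w_\rho(j,q,\sigma)\,g(j,q,z[h_\rho\leftarrow\sigma])+\frac{e_\rho}{W|\Sigma|}\sum_\sigma g(h_\rho,\star,z[h_\rho\leftarrow\sigma])=0 .$$

Write $\operatorname{res}'$ for the new residual. A solution $x$ of the original system gives the solution $g=2x-1$, with $g(\cdot,\star,\cdot)=1$.

Conversely, take any $g$ and put $x=(1+g)/2$. By telescoping, $\mathbb E_z|g(h,\star,z)-1|\le\operatorname{res}'(g)$ for all $h\in[m]$. Since $2D_\rho(x;z)=\sum w_\rho g+e_\rho$, we obtain $2\operatorname{res}(x)\le W(1+M)\operatorname{res}'(g)$. As $M\ge3$,

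$$\operatorname{res}(x)\le2M^3\operatorname{res}'(g). \tag{3}$$

For the rest of the proof, $\rho$, $w_\rho$, $b_\rho$ and $D_\rho$ refer to the anchored system. Let $n_0$ be the larger of its numbers of labels and rules. Number the labels, and separately the rules, by integers in $[n_0]$.

**Step 2: Constructing the game.** Let $K=2n_0+1$, so that $\pm1,\dots,\pm n_0$ are distinct and nonzero in $\mathbb Z_K$. Set

$$\mathcal S=\mathbb Z_K\times\Sigma\times\mathbb Z_K,\qquad \delta=\frac1{220M^3S^2d^2},\qquad \epsilon_0=\frac{(d\delta)^2}4 .$$

*States.* Let $u_1,\dots,u_m\in\mathbb Z_K$ and $z_1,\dots,z_d\in\Sigma$ be independent and uniform, and let $u_0=u_d=0$. The state is $s_h=(u_{h-1},z_h,u_h)$. This is a Markov chain, and $s_{h+2}$ is independent of $s_{1:h}$.

*Rewards.* Fix distinct symbols $\sigma_+,\sigma_-,\sigma_0$. Let $\theta(\sigma_\pm)=\pm1$, and $\theta=0$ on all other symbols. Actions lie in $\{\pm1\}$. The reward is $1/2$ at steps $h<d$, and

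$$r_d=\tfrac12+\tfrac14\,a_1\big(a_2-\theta(z_d)\big).$$

*Observations.* With probability $1-\delta$, both agents observe $s_h$. Otherwise a *fault* occurs. A pair $(\xi_1,\xi_2)\in\mathcal S^2$ is then drawn, independently of the state, with probability $(1+\psi_h(\xi_1,\xi_2))/S^2$. If $\xi_i=(l_i,\sigma_i,l_i')$, agent $i$ observes $(u_{h-1}+l_i,\ \sigma_i,\ u_h-l_i')$.

We define $\psi$ as follows, for all signs $\tau_1,\tau_2$, symbols $\sigma,\sigma'$, labels $q$ and rules $\rho$:

$$\begin{aligned}
\psi_{h_\rho}\big((0,\sigma',\tau_1\rho),(\tau_2q,\sigma,0)\big)&=\tau_1\tau_2\,w_\rho(h_\rho-1,q,\sigma),\\
\psi_{h_\rho}\big((0,\sigma',\tau_1\rho),(0,\sigma,\tau_2q)\big)&=\tau_1\tau_2\,w_\rho(h_\rho,q,\sigma),\\
\psi_{d}\big((\tau_1\rho,\sigma_0,0),(0,\sigma,0)\big)&=-\tau_1\,b_\rho\,\theta(\sigma).
\end{aligned} \tag{4}$$

All other entries are zero. We have $|\psi_h|\le1$, and every row and column of $\psi_h$ sums to zero. So each $\xi_i$ is uniform, and each agent has exactly the noisy sensor of Example 1.

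**Step 3: Reducing histories to views.** Write one agent's observations as $(\hat u_h^-,\hat z_h,\hat u_h^+)$. Its *mismatches* are $\Delta_j=\hat u^-_{j+1}-\hat u^+_j$ for $0\le j\le d$, where $\hat u_0^+=\hat u^-_{d+1}=0$. Its *view* is $(\hat z_{1:d},\Delta_{0:d})$. The observation history is in bijection with the pair consisting of the view and $\hat u^+_{1:m}$.

Let $X$ and $Y$ be the views of agents 1 and 2. They do not depend on $u_{1:m}$. Hence each agent's vector $\hat u^+_{1:m}$ is uniform and independent of $(X,Y,z_d)$.

Given a policy of agent 2, let $G(v)\in[-1,1]$ be its mean action at step $d$ on view $v$, averaged over $\hat u^+_{1:m}$ and its randomness. Define

$$\Lambda(v)=\mathbb E\big[(G(Y)-\theta(z_d))\,\mathbf 1(X=v)\big].$$

By playing the sign of $\Lambda(X)$, agent 1 earns $d/2+\|\Lambda\|_1/4$. If agent 2 uses only its view, this is a best response, by the independence just noted.

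For $z\in\Sigma^m$ we name two kinds of views:

- $\langle z,\sigma\rangle$ has symbols $(z,\sigma)$ and no nonzero mismatch;
- $\langle j,k,z\rangle$ has symbols $(z,\sigma_0)$ and the single nonzero mismatch $\Delta_j=k$.

Put

$$g(j,q,z)=\frac{G\langle j,q,z\rangle-G\langle j,-q,z\rangle}2,\qquad \chi(z)=\frac{G\langle z,\sigma_+\rangle-G\langle z,\sigma_-\rangle}2 . \tag{5}$$

**Step 4: Expanding in the number of faults.** Split $\Lambda=\Lambda^0+\Lambda^1+\Lambda^{\ge2}$ according to the number of faults. Since $|G-\theta|\le2$,

$$\|\Lambda-\Lambda^0\|_1\le2d\delta,\qquad\|\Lambda^{\ge2}\|_1\le(d\delta)^2. \tag{6}$$

The term $\Lambda^0$ vanishes on views with a nonzero mismatch, and

$$\Lambda^0\langle z,\sigma\rangle=(1-\delta)^d|\Sigma|^{-d}\big(G\langle z,\sigma\rangle-\theta(\sigma)\big). \tag{7}$$

Suppose the only fault is at step $h$. Both views then show the other $m$ symbols $z_{-h}$ correctly. Agent $i$ has $(\Delta_{h-1},\hat z_h,\Delta_h)=\xi_i$, and its other mismatches are zero. The outcome $(h,z_{-h},\xi_1,\xi_2)$ has probability

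$$\beta|\Sigma|^{-m}\big(1+\psi_h(\xi_1,\xi_2)\big),\qquad\text{where }\ \beta=\frac{\delta(1-\delta)^m}{S^2}.$$

Given this outcome, the mean $\bar\theta$ of $\theta(z_d)$ is $\theta(z_d)$ if $h\le m$, and $0$ if $h=d$. Therefore $\Lambda^1=\Lambda^{\rm ind}+\Lambda^{\rm cor}$, where

$$\Lambda^{\rm ind}(v)=\frac{\beta}{|\Sigma|^m}\sum_h\sum_{\xi_2}\big(G(Y)-\bar\theta\big),\qquad \Lambda^{\rm cor}(v)=\frac{\beta}{|\Sigma|^m}\sum_h\sum_{\xi_2}\psi_h(\xi_1,\xi_2)\,G(Y).$$

Here $h$ ranges over the steps at which a single fault can produce $X=v$; each such $h$ fixes $z_{-h}$ and $\xi_1$. The term $\bar\theta$ drops out of $\Lambda^{\rm cor}$ because the rows of $\psi_h$ sum to zero.

By (4) and anchoring, $\Lambda^{\rm cor}(v)=0$ unless the only nonzero mismatch of $v$ is $\Delta_{h_\rho}=\pm\rho$ for some rule $\rho$. Consider $v=\langle h_\rho,\tau\rho,z\rangle$ with $\tau=\pm1$. It has two explanations.

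- A fault at step $h_\rho$ contributes $2\tau\sum_{j,q,\sigma}w_\rho(j,q,\sigma)\,g(j,q,z[h_\rho\leftarrow\sigma])$ to the sum in $\Lambda^{\rm cor}$.
- A fault at step $h_\rho+1$ contributes $-2\tau b_\rho\chi(z)$. If $h_\rho<m$, both this expression and the contribution are zero.

Hence

$$\Lambda^{\rm cor}\langle h_\rho,\tau\rho,z\rangle=2\tau\beta|\Sigma|^{-m}\Big(D_\rho(g;z)+b_\rho\big(1-\chi(z)\big)\Big). \tag{8}$$

In contrast, $\Lambda^{\rm ind}\langle h_\rho,\tau\rho,z\rangle$ does not depend on $\tau$.

**Step 5: Proof of (a).** Let $g$ solve the anchored system. Let agent 2 use only its view, with mean action $G(v)=\theta(\hat z_d)+G'(v)$. Here $G'\langle j,\tau q,z\rangle=\tau g(j,q,z)$, and $G'=0$ on all other views. Then $|G|\le1$, because $G'$ is supported on views that end in $\sigma_0$. Formula (5) returns $g$ and $\chi\equiv1$.

By (7), $\Lambda^0=0$. Negating the two offsets of $\xi_2$ negates $G'(Y)$, so $\sum_{\xi_2}G'(Y)=0$. The average of agent 2's $\theta(\hat z_d)$ over $\xi_2$ is $\bar\theta$. Thus $\Lambda^{\rm ind}=0$.

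By (8), $\Lambda^{\rm cor}$ vanishes on views that end in $\sigma_0$. For any other view, a fault at step $d$ has $\psi_d(\xi_1,\cdot)=0$, and an earlier fault leaves $G(Y)$ constant in $\xi_2$. Thus $\Lambda^{\rm cor}=0$.

Now (6) gives $\|\Lambda\|_1\le(d\delta)^2$, so the policy concedes at most $d/2+\epsilon_0$.

**Step 6: Proof of (b).** The hypothesis gives $\|\Lambda\|_1\le10(d\delta)^2$. Sum the absolute value of (7) over $z$ and $\sigma\in\{\sigma_+,\sigma_-\}$. With (6) and $(1-\delta)^d\ge1/2$, this yields

$$\mathbb E_z[1-\chi(z)]\le|\Sigma|\big(\|\Lambda\|_1+2d\delta\big).$$

Next take the difference of $\Lambda^1$ between the two views $\langle h_\rho,\pm\rho,z\rangle$. The term $\Lambda^{\rm ind}$ cancels, and $\Lambda^0$ is zero on both views. Summing absolute values over $\rho$ and $z$, and using (6) and (8), we get

$$\|\Lambda\|_1+(d\delta)^2\ge4\beta\Big(\operatorname{res}'(g)-n_0\,\mathbb E_z[1-\chi(z)]\Big).$$

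Since $4\beta n_0|\Sigma|\le\delta$ and $d\ge2$, the two inequalities give

$$4\beta\operatorname{res}'(g)\le2\|\Lambda\|_1+2(d\delta)^2\le22(d\delta)^2 .$$

As $\beta\ge\delta/(2S^2)$, we have $\operatorname{res}'(g)\le11S^2d^2\delta$. By (3), $\operatorname{res}(x)\le22M^3S^2d^2\delta=1/10$. $\square$

### 6.2 Proof of Theorem 1

We first encode quantified formulas as tape systems. The parameters $B$ and $\ell$ are needed for Theorem 2.

**Lemma 1.** *Let $\Psi$ be a fully quantified prenex formula in $n$ variables over $\{0,\dots,B-1\}$, with $B\ge2$. Suppose its matrix is a conjunction of $n_c$ constraints, each on at most three variables. For any $\ell\in[n]$, there is a standard system with length $m=\lceil n/\ell\rceil$ and alphabet $\mathbb F^\ell$, where $\mathbb F$ is a prime field with $n\le|\mathbb F|\le\operatorname{poly}(n,n_c,B)$, such that:*

- *if $\Psi$ is true, the system is solvable;*
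- *if $\Psi$ is false, every assignment has residual at least $1/2$.*

*The system has size $M\le|\mathbb F|^{O(\ell+B^2)}$ and can be constructed in time $\operatorname{poly}(M)$.*

*Proof.* **Step 1: Arithmetizing by local operations.** Each cell has $\ell$ slots, and each variable of $\Psi$ gets its own slot. The head carries three registers $y\in\mathbb F^3$. We define polynomials $P_0=1,P_1,\dots,P_T$ in $(y,z)$ and head positions $j_0,\dots,j_T\in[m]$, with $j_0=1$. Each step $t$ has one of three forms.

- *Move:* $P_t=P_{t-1}$ and $|j_t-j_{t-1}|=1$.
- *Swap:* $j_t=j_{t-1}$ and $P_t(y,z)=P_{t-1}(y',z')$. Here $(y',z')$ is obtained by exchanging a fixed register with a fixed slot of cell $j_t$.
- *Line step in register $i$:* $j_t=j_{t-1}$ and $P_t(y,z)=\Phi_t(y,f^*)$. Here $f^*(a)=P_{t-1}(y[i\leftarrow a],z)$ has degree at most $B^2$, and $\Phi_t$ is an explicit map.

We use three kinds of maps $\Phi_t(y,f)$.

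- *Multiplication* returns $f(y_i)\hat C(y)$, where $\hat C$ interpolates the indicator of a constraint with degree below $B$ in each variable.
- *Quantification* returns $\prod_{a<B}f(a)$ for $\forall$, and $1-\prod_{a<B}(1-f(a))$ for $\exists$.
- *Reduction* returns $\bar f(y_i)$, where $\bar f$ has degree below $B$ and agrees with $f$ on $\{0,\dots,B-1\}$.

To apply such an operation to variables of $\Psi$, fetch them into the registers by moves and swaps, perform the line step, and swap them back. We multiply in the constraints one at a time, and then apply the quantifiers from the innermost outwards. After each of these $n_c+n$ operations, we reduce all $n$ variables in turn.

After each round of reductions, the polynomial depends only on the $n$ variable slots and has degree below $B$ in each. On $\{0,\dots,B-1\}^n$ it equals the truth value of the part of $\Psi$ processed so far. In between, individual degrees are at most $B(B-1)$, since reducing one variable does not raise the degrees of the others. It follows that $P_T$ is the constant $1$ if $\Psi$ is true, and the constant $0$ otherwise.

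The number of steps satisfies $n+n_c\le T\le\operatorname{poly}(n,n_c)$ and does not depend on $\mathbb F$. Choose $2TB^2\le|\mathbb F|\le4TB^2$.

**Step 2: Writing the equations.** For $v\in\mathbb F$, let $\mu_t(y,z,v)$ be the unknown with position $j_t$, label $(t,y,v)$ and tape $z$. It is the weight of the claim $P_t(y,z)=v$.

For a line step in register $i$, let $y_{-i}$ denote the other two registers. For each polynomial $f$ of degree at most $B^2$, let $\nu_t(y_{-i},z,f)$ be the unknown with position $j_t$, a new label $(t,y_{-i},f)$ and tape $z$. It is the weight of the claim $f^*=f$.

The equations, for all $y$, $z$ and $v$, form $T+2$ groups.

- Group $0$ is $\mu_0(y,z,v)=\mathbf 1(v=1)$.
- For a move, group $t$ is $\mu_t(y,z,v)=\mu_{t-1}(y,z,v)$.
- For a swap, group $t$ is $\mu_t(y,z,v)=\mu_{t-1}(y',z',v)$.
- For a line step, group $t$ is
$$\mu_{t-1}(y,z,v)=\sum_{f:\,f(y_i)=v}\nu_t(y_{-i},z,f),\qquad \mu_t(y,z,v)=\sum_{f:\,\Phi_t(y,f)=v}\nu_t(y_{-i},z,f). \tag{9}$$
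- Group $T+1$ is $\mu_T(y,z,1)=1$.

A move is imposed at cell $\max\{j_{t-1},j_t\}$, the last group at cell $j_T$, and every other group $t$ at cell $j_t$. This is a standard system of the stated size. If $\Psi$ is true, the indicators of the true claims solve it.

**Step 3: Tracking the weight of false claims.** Fix any assignment. Let $\eta_t$ be the sum of the absolute violations in group $t$, averaged over uniform $(y,z)$. Then $\sum_t\eta_t\le\operatorname{res}(x)$. Define

$$E_t=\mathbb E_{y,z}\sum_{v\ne P_t(y,z)}\mu_t(y,z,v).$$

We have $E_0\le\eta_0$. Moves and swaps preserve the uniform distribution, so they give $E_t\le E_{t-1}+\eta_t$.

For a line step, let $F_t=\mathbb E\sum_{f\ne f^*}\nu_t(y_{-i},z,f)$, and split $\eta_t=\eta_t'+\eta_t''$ between the two equations of (9). Each $f\ne f^*$ differs from $f^*$ on at least a fraction $\lambda=1-B^2/|\mathbb F|$ of the values $y_i$. Neither $\nu_t$ nor $f^*$ depends on $y_i$, and $\nu_t\ge0$. So the two equations give

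$$\lambda F_t\le E_{t-1}+\eta_t',\qquad E_t\le F_t+\eta_t''.$$

In every case $\lambda E_t\le E_{t-1}+\eta_t$, and so $\lambda^TE_T\le\sum_{t=0}^T\eta_t$. If $\Psi$ is false, then $E_T\ge1-\eta_{T+1}$. Therefore $\operatorname{res}(x)\ge\lambda^T\ge1/2$. $\square$

We now prove the theorem. Deciding quantified Boolean formulas with a 3-CNF matrix is PSPACE-complete. Apply Lemma 1 with $B=2$ and $\ell=1$, and then Proposition 1. The resulting game has value at most $d/2+\epsilon_0$ if $\Psi$ is true, and more than $d/2+10\epsilon_0$ if $\Psi$ is false.

Concatenate $J=\lceil d/\epsilon_0\rceil^{\lceil1/\alpha\rceil}$ independent copies, keeping the delay $d$. Then $H=Jd$, the size is still polynomial, and $\epsilon=H^{1-\alpha}\le J\epsilon_0$. At the last step of a copy, the common information concerns only earlier copies, which are independent of it. So the values add:

$$\Psi\text{ true}\ \Rightarrow\ V^\star\le H/2+J\epsilon_0,\qquad \Psi\text{ false}\ \Rightarrow\ V^\star>H/2+10J\epsilon_0 .$$

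An estimate of $V^\star$ within $2\epsilon$ therefore decides $\Psi$. By (2) and Hoeffding's inequality, simulating $O(H^2)$ episodes of an $\epsilon$-CCE gives such an estimate with probability at least $2/3$. $\square$

### 6.3 Proof of Theorem 2

Take a 3SAT instance with $n$ variables and $O(n^3)$ clauses, where $n$ is large. Let $k=\lceil n^{1/(\kappa+1)}\rceil$. Group the variables into digits of $\lfloor(\log k)/3\rfloor$ bits. This gives an existentially quantified formula with $\Theta(n/\log n)$ variables over a domain of size $B\le k^{1/3}$. Each clause involves at most three digits.

Apply Lemma 1 with $\ell=\lceil k/\log n\rceil$. Since $\log|\mathbb F|=\Theta(\log n)$, we get

$$m=\Theta(n/k)=\Theta(k^\kappa),\qquad\log|\Sigma|=\Theta(k),\qquad\log M=O\big((\ell+B^2)\log n\big)=O(k).$$

Build the game as in Section 6.2, with $\alpha=1$. This takes time $2^{O(k)}=2^{o(n)}$. The game has $\log N=\Theta(k)$, $d=\Theta(\log^\kappa N)$ and $d\log N=\Theta(n)$. An algorithm with running time $N^{o(d)}$ would thus decide 3SAT in time $2^{o(n)}$. If the algorithm outputs an equilibrium, we estimate its value by simulation as before. $\square$

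### 6.4 Proof of Theorem 3

**Step 1: Forcing recall.** Let $m=d-1$ and $\Sigma=\{0,1\}^\ell$. Use labels $q=(h,i)\in[m]\times[\ell]$, and write $z_q$ for bit $i$ of cell $h$. For each $q=(h,i)$, impose $x(h,q,z)=z_q$ at cell $h$, and $x(j,q,z)=x(j-1,q,z)$ at each cell $j>h$. This standard system is solvable and has size $2^{\Theta(\ell)}$.

Apply Proposition 1 and take $\epsilon=\epsilon_0$. By (2) and part (a), agent 2's policy in any $\epsilon$-CCE concedes at most $d/2+3\epsilon_0$. Part (b) and telescoping then give

$$\mathbb E_z|x(m,q,z)-z_q|\le1/10\quad\text{for every }q. \tag{10}$$

**Step 2: Decoding the tape from the summary.** We use the standard entropy argument for the index problem in one-way communication (see [13] for that problem). Draw $z$ and $u_{1:m}$ uniformly, set $u_0=0$, and draw $\omega$. Feed agent 2 the observations $(u_{h-1},z_h,u_h)$ for $h\le m$, which produces $\hat p_m$.

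To guess $z_q$ from $(\hat p_m,u_{1:m},\omega)$, draw a uniform sign $\tau$ and feed the final observation $(u_m+\tau q,\sigma_0,0)$. Here $q$ stands for the label's number. Output $(1+\tau a_2)/2$.

The history fed to the agent has view $\langle m,\tau q,z\rangle$ and uniform $\hat u^+_{1:m}$. By (5), given $z$, the output is $1$ with probability $(1+g(m,q,z))/2=x(m,q,z)$. By (10), the guess is wrong with probability at most $1/10$.

The binary entropy of $1/10$ is below $1/2$. By Fano's inequality, each of the $m\ell$ bits of $z$ has entropy below $1/2$ given $(\hat p_m,u_{1:m},\omega)$. Hence $I(z;\hat p_m\mid u_{1:m},\omega)\ge m\ell/2$, and $\hat p_m$ takes at least $2^{m\ell/2}$ values. $\square$

### 6.5 Proof of Theorem 4

Fix a step $t$. If $t\le L$, solve the one-shot game at step $t$ exactly. Assume now that $t>L$. For $h\le t$, let $y_{i,h}$ be the part of $o_h$ that agent $i$ knows at step $t$. It always includes $o_{i,h}$.

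**Step 1: Defining three auxiliary games.** For $t-L\le k\le t$, consider the one-shot game with reward $r_t$ in which agent $i$ sees $y_{i,k+1:t}$. Let $\overline V_k$, $V^{\rm pub}_k$ and $\underline V_k$ be its values when $s_k$ is also shown to agent 1 only, to both agents, and to agent 2 only, respectively.

Given $s_k$, everything generated up to step $k$ is independent of $(s_t,o_{k+1:t})$. Suppose the opponent uses a strategy from one of these three games. Then an agent who knows $s_k$ gains nothing from other information about steps up to $k$.

Consequently, agent 2's optimal strategy for $\overline V_k$ concedes at most $\overline V_k$ at step $t$ of the real game. Likewise, agent 1's optimal strategy for $\underline V_k$ secures at least $\underline V_k$. Neither strategy needs $s_k$.

**Step 2: Contracting the gap.** For $k>t-L$, we claim that

$$\overline V_{k-1}\le(1-\delta)V^{\rm pub}_k+\delta\,\overline V_k . \tag{11}$$

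Let $p(s)\ge1-\delta$ be the probability that $o_{2,k}$ is a certificate when $s_k=s$. If $o_{2,k}$ certifies $s$, let agent 2 *accept* with probability $(1-\delta)/p(s)$. Acceptance then has probability exactly $1-\delta$ in every state. On accepting, agent 2 knows $s_k$ and plays optimally for $V_k^{\rm pub}$. Otherwise it plays optimally for $\overline V_k$.

Conditioning on either outcome leaves the law of $(s_k,s_t,o_{k+1:t})$ unchanged, and preserves the independence from Step 1. So even if agent 1 is told $s_k$ and the outcome, it earns at most $V_k^{\rm pub}$ in the first case and at most $\overline V_k$ in the second. This proves (11).

By symmetry, $\underline V_{k-1}\ge(1-\delta)V_k^{\rm pub}+\delta\,\underline V_k$. Subtracting and iterating gives

$$\overline V_{t-L}-\underline V_{t-L}\le\delta^L\big(\overline V_t-\underline V_t\big)\le\delta^L\le\epsilon/H .$$

**Step 3: Computing the equilibrium.** At each step $t>L$, use the two strategies of Step 1 with $k=t-L$. A deviation gains at most $\epsilon/H$ per step, and so at most $\epsilon$ in total. Each strategy is optimal in a zero-sum Bayesian game with at most $SO^L$ types per agent. A linear program of size polynomial in $S$, $A$ and $O^L$ finds it. $\square$

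## 7 Concluding Remarks

We showed that the dependence on the delay in the planning guarantee of [1] is optimal under ETH, even without control and with almost perfect sensors. The observability parameter does not determine whether private information can be compressed. Two sensor models with the same parameter give a PSPACE-hard problem and a polynomial-time one.

Two questions remain open. Our lower bounds use noisy sensors whose errors are correlated across agents, and we do not know the complexity when these errors are independent. Theorem 4 uses the zero-sum structure, and we do not know whether it extends to correlated equilibria of general-sum games.

## References

[1] X. Liu and K. Zhang. Partially observable multi-agent reinforcement learning with information sharing. arXiv:2308.08705. Preliminary version in *ICML*, 2023.

[2] A. Nayyar, A. Gupta, C. Langbort and T. Başar. Common information based Markov perfect equilibria for stochastic games with asymmetric information: Finite games. *IEEE Transactions on Automatic Control*, 2014.

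[3] N. Golowich, A. Moitra and D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735.

[4] X. Liu, H. You and K. Zhang. Principled learning-to-communicate with quasi-classical information structures. arXiv:2603.03664.

[5] H. Kao and V. Subramanian. Common information based approximate state representations in multi-agent reinforcement learning. *AISTATS*, 2022.

[6] L. Sang and C. Maheshwari. Nash approximation gap in truncated infinite-horizon partially observable Markov games. arXiv:2604.05131.

[7] A. Rubinstein. The electronic mail game: Strategic behavior under "almost common knowledge". *American Economic Review*, 1989.

[8] F. Gensbittel, M. Pęski and J. Renault. Value-based distance between the information structures. arXiv:1908.01008.

[9] U. Feige and J. Kilian. Making games short. *STOC*, 1997.

[10] A. Shamir. IP = PSPACE. *Journal of the ACM*, 1992.

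[11] A. Shen. IP = PSPACE: Simplified proof. *Journal of the ACM*, 1992.

[12] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 2001.

[13] I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 1999.
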